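# Minimax Optimal Toeplitz Rectification for Arbitrary SNR and Source Separation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Toeplitz rectification of the Sample Correlation Matrix (SCM) lowers the threshold of subspace methods, but it creates an error floor at high Signal to Noise Ratio (SNR). This paper shows that the trade-off can be avoided, and determines how much the Toeplitz structure can bring. For K uncorrelated sources, M sensors and N snapshots, we construct a whitened rectification whose Kullback–Leibler loss is of order K log(eM/K)/N as soon as this quantity is small. The constant is absolute. It does not depend on the SNR, the dynamic range or the spacing of the sources, and the result extends to diffuse fields. The estimator solves O(log M) semidefinite programs. Its rate is minimax optimal, and one additional program attains the exact minimax constant when log K = o(log M). The associated MUSIC estimates obey the classical large sample error formula, up to a factor √(K log(eM/K)), and do not saturate.

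*Index Terms*—Toeplitz rectification, Large sensor arrays, Minimax estimation, Subspace DoA estimation

## I. INTRODUCTION

A uniform linear array of $M$ sensors observes $K$ uncorrelated narrowband sources in white noise. Its snapshots $y_1,\dots,y_N$ have the Toeplitz correlation matrix

$$R=\sum_{k=1}^K\gamma_k\,a(\theta_k)a(\theta_k)^*+\sigma^2I,\qquad a(\theta)=\frac1{\sqrt M}\big[1,e^{i\theta},\dots,e^{i(M-1)\theta}\big]^T,\tag{1}$$

where the $\theta_k$ are the Directions of Arrival (DoA). Toeplitz rectification [2] exploits this structure by replacing each diagonal of the SCM with its mean.

Vallet and Loubaton [1] analysed this procedure for fixed $K$, fixed SNR and $M/N\to c$. They proved that the rectified SCM is consistent in spectral norm. Hence rectified MUSIC (R-MUSIC) does not need the condition $\gamma_k/\sigma^2>\sqrt c$ required by G-MUSIC [3]. They also showed that its error does not vanish with $\sigma^2$. Their comparison therefore favours R-MUSIC at low SNR and G-MUSIC at high SNR. It leaves open whether a single estimator can handle weak, strong and closely spaced sources together.

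The floor appears because averaging spreads the errors made on strong sources over the noise subspace. A loss which detects this effect is

$$\|X-R\|_R^2=\big\|R^{-1/2}(X-R)R^{-1/2}\big\|_F^2.\tag{2}$$

When small, it is equivalent to the Kullback–Leibler divergence, and to the squared total variation distance, between the corresponding Gaussian laws [4]. Its mean is $M^2/N$ for the SCM.

Most finite sample results on Toeplitz estimation concern absolute errors, which grow with the strongest source [5]–[8]. In particular, Eldar, Li, Musco and Musco [7] obtain an error $\epsilon\|R\|_2$ from a polylogarithmic number of snapshots. They list as open the sample complexity in total variation and in relative Loewner order, for which their bounds require $R$ to be well conditioned [7, Sec. 2.5]. Tian and Yao [9] prove relative consistency for a fixed spectral density with one power law singularity. Weighted covariance matching [10] is efficient when $N\to\infty$ in a fixed scenario. Near-minimax rates for line spectra are proved in [11] under a separation of a few beamwidths, and clustered sources are treated in [12] from the unrectified SCM. Minimum distance estimates [13] give a general route to total variation bounds, but through an exhaustive search.

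In this paper, we prove that the minimax loss (2) has order $K\log(eM/K)/N$, uniformly over all powers and directions, and that convex programming attains it. Section II gives the assumptions. Section III presents the estimator and its optimality, and Section IV studies the resulting MUSIC method.

Several ingredients are borrowed. Whitened least squares comes from [10], and trace penalized Toeplitz fitting appears in [8]. The successive halving of a diagonal loading is used for spectral sparsification in [14], and the treatment of the penalty follows [15], [16]. The main new step is Lemma 2. It shows that whitened Toeplitz matrices have only $O(K\log(eM/K))$ effective degrees of freedom outside the noise subspace, however ill conditioned the whitening is.

*Notations:* The spectral norm, Frobenius norm and pseudo-inverse are $\|\cdot\|_2$, $\|\cdot\|_F$ and $(\cdot)^\sharp$. Eigenvalues are in decreasing order. The real space of Hermitian Toeplitz matrices is $\mathcal T$, and $\mathcal T_+$ is its positive semidefinite cone. For $B\succ0$, we set $\langle X,Y\rangle_B=\mathrm{Tr}(B^{-1}XB^{-1}Y)$, with norm $\|\cdot\|_B$. From now on, $c$ and $C$ denote positive absolute constants whose values may change, and

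$$L=K\log(eM/K).$$

## II. MODELS AND ASSUMPTIONS

We work in the unconditional model, where the snapshots are i.i.d. $\mathcal N_{\mathbb C^M}(0,R)$. Throughout, $M\ge2$ and $1\le K\le M$. The noise power is unknown.

**Assumption 1** (Point sources). *$R$ is given by (1), with $K<M$ distinct DoA, $\gamma_k\ge0$ and $\sigma^2>0$.*

The upper bound only needs the following weaker condition, in which $K$ is an effective number of sources.

**Assumption 2** (General field). *$R$ is Toeplitz, and there is $\sigma^2>0$ such that $R\succeq\sigma^2I$ and*

$$\sum_{j=1}^M\min\Big\{1,\ \sqrt N\,\frac{\lambda_j(R)-\sigma^2}{\sigma^2}\Big\}\le K.$$

**Remark 1.** Assumption 2 allows continuous angular spectra. Each eigenvalue counts at most once, whatever its size. For $K=M$, the assumption holds for every positive definite Toeplitz matrix.

## III. THE WHITENED RECTIFIED SCM

### A. The estimator

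Let $\hat R_0$ be the SCM of the first $N_0\le N/2$ snapshots, and $\hat R$ the SCM of the remaining $n=N-N_0$. For $B\succ0$ and $\tau>0$, define $\Phi_\tau(B)=T'+s'I$, where $(T',s')$ solves

$$\min_{T'\in\mathcal T_+,\ s'\ge0}\ \tfrac12\|T'+s'I-\hat R\|_B^2+\tau\,\mathrm{Tr}(B^{-1}T').\tag{3}$$

The sum $T'+s'I$ is unique by strict convexity. Ordinary rectification corresponds to $B=I$, without the penalty or the positivity constraints.

The ideal weight $B=R$ is approached by lowering a diagonal loading. Put $\ell=\lfloor\min(M,N_0)/2\rfloor$ and $J=\lceil3\log_2M\rceil+2$. Starting from $X_{-1}=\hat R_0$, compute

$$t_j=2^{-j}M\lambda_{\ell+1}(\hat R_0),\qquad X_j=\Phi_\tau(X_{j-1}+t_jI),\qquad j=0,\dots,J.\tag{4}$$

The *whitened rectified SCM* is $\tilde R=X_J$. All steps use the same $\hat R$, and their number does not depend on the conditioning of $R$. Our main result is proved in Appendix A.

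**Theorem 1.** *There are absolute constants $c_1,C_1,C_2$ with the following property. Under Assumption 2, let $K\le M/2$, $N_0\ge C_1L$ and $C_1L/N\le K\tau^2\le c_1$. Then, with probability at least $1-e^{-L}$,*

$$\|\tilde R-R\|_R^2\le C_2K\tau^2 .$$

*In particular, if $N\ge CL$, the choices $N_0=\lfloor N/2\rfloor$ and $K\tau^2=C_1L/N$ give*

$$\|\tilde R-R\|_R^2\le C\,\frac{K\log(eM/K)}N.\tag{5}$$

*If $K>M/2$ and $N\ge CL$, then (5) holds, with the same $N_0$ and probability, for the projection of $\hat R$ onto $\mathcal T$ in the norm $\|\cdot\|_{\hat R_0}$.*

**Remark 2.** The procedure (4) depends on $K$ only through $\tau$. The choice $\tau^2=C_1\log(eM)/N$ needs no knowledge of the scenario, and gives a loss $CK\log(eM)/N$ whenever $N\ge CK\log(eM)$ and $K\le M/2$.

### B. Optimality

The next two results are proved in Appendix B.

**Theorem 2.** *Let $K<M$ and $N\ge1$, and let $X$ be any estimator. Each of the following inequalities holds with probability at least $1/2$ for some $R$ satisfying Assumption 1:*

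$$\|X-R\|_R^2\ge c\min\Big\{1,\frac LN\Big\},\tag{6}$$

$$\big\|R^{-1/2}(X-R)R^{-1/2}\big\|_2^2\ge c\min\Big\{1,\frac{K+\log M}N\Big\}.\tag{7}$$

For small $\epsilon$, learning the law of a snapshot within total variation $\epsilon$ therefore takes $\Theta(K\log(eM/K)/\epsilon^2)$ snapshots. By (7), the same number is optimal, up to the logarithm, for obtaining

$$(1-\epsilon)R\preceq\tilde R\preceq(1+\epsilon)R.\tag{8}$$

This answers the question of [7] for fully observed complex snapshots. In contrast with absolute error, relative error has an unavoidable cost linear in $K$.

The leading constant can also be identified.

**Theorem 3.** *Let $M\to\infty$ with $\log K=o(\log M)$ and $N/(K\log M)\to\infty$, and fix $0<\epsilon<1$. Compute $\tilde R$ with $K\tau^2=C_1L/N$ and $C_1L\le N_0=o(N)$. Set $\check R=\Phi_{\tau'}(\tilde R+t_JI)$, where $\tau'^2=(2+\epsilon)\log(M)/N$. Then*

$$\|\check R-R\|_R^2\le(2+2\epsilon)\frac{K\log M}N$$

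*with probability tending to one, uniformly under Assumption 1. Conversely, every estimator has loss at least $(2-\epsilon)K\log(M)/N$, with probability tending to one, along some sequence of such scenarios.*

### C. What the rectified matrix retains

Theorem 1 implies that $\tilde R$ preserves every feature of the scenario that can be learned, at the cost of a factor $CL$ in sample size.

**Corollary 1.** *Let $\mathcal H_0,\mathcal H_1$ be two sets of matrices satisfying Assumption 1. Suppose that some test distinguishes them from $N'$ snapshots, with error probabilities at most $1/3$. If $N\ge CLN'$ and $\tilde R$ is the estimator in (5), then selecting the set closest to $\tilde R$ in the norm $\|\cdot\|_{\tilde R}$ succeeds with probability at least $1-e^{-L}$.*

*Proof.* When $\|R'-R\|_R\le1/2$, the inequality $x-\log(1+x)\le x^2$ gives

$$\mathrm{KL}\big(\mathcal N_{\mathbb C^M}(0,R')\,\|\,\mathcal N_{\mathbb C^M}(0,R)\big)\le\|R'-R\|_R^2.\tag{9}$$

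By Pinsker's inequality, every $R'$ in the wrong set thus satisfies $\|R'-R\|_R\ge1/(3\sqrt{N'})$. By (5), $\|\tilde R-R\|_R\le1/(30\sqrt{N'})$, and the norms $\|\cdot\|_R$ and $\|\cdot\|_{\tilde R}$ agree within a factor 2. The triangle inequality concludes. □

## IV. A STATISTICAL ANALYSIS OF MUSIC WITH WHITENED RECTIFICATION

### A. A finite sample bound

Consider Assumption 1 with positive powers and $K\le M/2$. Let $A=[a(\theta_1),\dots,a(\theta_K)]$. Let $\Pi$ and $\tilde\Pi$ project onto the eigenspaces of the $M-K$ smallest eigenvalues of $R$ and $\tilde R$. For a fixed scenario and $N\to\infty$, the asymptotic variance of ordinary MUSIC is [17]

$$v_k=\frac{\sigma^2\big(\gamma_k+\sigma^2[(A^*A)^{-1}]_{kk}\big)}{2N\gamma_k^2\,h_k^2},\qquad h_k=\|\Pi a'(\theta_k)\|.$$

Let $\delta_k$ be the smaller of $1/M$ and the distance on the circle from $\theta_k$ to the other DoA. As in [1], the estimates are defined by local minimization:

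$$\tilde\theta_k\in\operatorname*{argmin}_{|\theta-\theta_k|\le\delta_k/(4K)}\|\tilde\Pi a(\theta)\|^2 .$$

**Theorem 4.** *Let $N\ge CL$. On the event (5), $\|\tilde\Pi a(\theta_k)\|^2\le CLv_kh_k^2$ for all $k$. If moreover $K\sqrt{Lv_k}\le c\,\delta_k$ for all $k$, then each $\tilde\theta_k$ is interior to its interval, and*

$$|\tilde\theta_k-\theta_k|^2\le C\,L\,v_k.\tag{10}$$

The proof is given in Appendix C. Since $v_k\to0$ as $\sigma^2\to0$, there is no saturation.

### B. Widely and closely spaced DoA

For a fixed number of widely spaced sources, $v_k\sim6\sigma^2(\gamma_k+\sigma^2)/(NM^2\gamma_k^2)$. Theorem 4 then applies at every SNR above a constant multiple of $\sqrt{\log(M)/N}$. The proof of Theorem 3 shows that no method can locate a source below this order.

For two sources with the same SNR $s=\gamma/\sigma^2$ and spacing $\alpha/M$, $\alpha\le1$, the quantity $NM^2v_k$ has order $(s\alpha^2)^{-1}+(s\alpha^2)^{-2}$. The sources are resolved as soon as

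$$\alpha\ge C\max\Big\{\Big(\frac{\log M}{Ns}\Big)^{1/4},\Big(\frac{\log M}{Ns^2}\Big)^{1/6}\Big\}.$$

In the regime of [1], where $\alpha$ was fixed, spacings of order $M^{-7/6}(\log M)^{1/6}$ are therefore resolved.

## V. CONCLUSION

The saturation of R-MUSIC comes from the metric in which the SCM is projected. A whitened and penalized projection removes it, and attains the minimax relative loss without any condition on powers or separation. The analysis is limited to Gaussian snapshots with a Toeplitz correlation. The constants of Theorem 1 have not been optimized or evaluated numerically, and the factor $L$ in (10) is not claimed to be necessary.

## APPENDIX A
## PROOF OF THEOREM 1

### A. Preliminary results

We use four known facts.

**(F1)** Every matrix of $\mathcal T_+$ is a finite nonnegative combination of matrices $a(\theta)a(\theta)^*$ (Carathéodory–Fejér).

**(F2)** The length of a curve on a real unit sphere is $\pi$ times its mean number of intersections with a uniform hyperplane through the origin [18].

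**(F3)** If $f$ is a locally Lipschitz function of a standard Gaussian vector, then $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\||\nabla f|\|_{L^p}$ for $p\ge2$ [19].

**(F4)** Let $Z$ be an $M\times n$ standard complex Gaussian matrix, and let $\|\Lambda\|_2\le C$. Let $\mathcal D$ be a symmetric set of Hermitian matrices of Frobenius norm at most $C$, with Gaussian width at most $w$, where $1\le w\le C\sqrt n$. Then, with probability at least $1-2e^{-x}$,

$$\sup_{D\in\mathcal D}\Big|\tfrac1n\|D\Lambda Z\|_F^2-\|D\Lambda\|_F^2\Big|\le C\Big(\frac{w+\sqrt x}{\sqrt n}+\frac xn\Big).$$

This is [20, Th. 3.1] for the matrices $n^{-1/2}I_n\otimes D\Lambda$. Their $\gamma_2$ functional is at most $Cw/\sqrt n$ by the majorizing measure theorem [21].

Assume $K\le M/2$. Write $T=R-\sigma^2I$, let $P$ project onto $K$ leading eigenvectors of $R$, and let $\Pi=I-P$. In Assumption 2, the terms of index $j>K$ must be smaller than one. Hence

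$$\|\Pi T\Pi\|_2\le\sigma^2,\qquad\mathrm{Tr}(\Pi T)\le\frac{\sigma^2K}{\sqrt N},\qquad\|\Pi T\Pi\|_F\le\sigma^2\sqrt{\frac KN}.\tag{11}$$

For $t\ge0$, put $R_t=R+tI$ and $\omega=\sigma^2+t$.

**Lemma 1.** *There is an absolute $\kappa\ge2$ such that, with probability at least $1-Ce^{-cN_0}$, we have $t_J\le\sigma^2/M$ and $\kappa^{-1}R_{t_0}\preceq\hat R_0+t_0I\preceq\kappa R_{t_0}$.*

*Proof.* Write $\hat R_0=R^{1/2}Z_0Z_0^*R^{1/2}/N_0$, with $Z_0$ standard Gaussian. Note that $K\le\ell\le N_0/2$. Standard singular value bounds [22], applied to $PZ_0$ and to $\ell+1$ rows of $Z_0$, give with the stated probability

$$cP\preceq\frac{PZ_0Z_0^*P}{N_0}\preceq CP,\qquad\lambda_{\ell+1}\Big(\frac{Z_0Z_0^*}{N_0}\Big)\ge c,\qquad\|Z_0\|_F^2\le2MN_0 .$$

It follows that $c\sigma^2\le\lambda_{\ell+1}(\hat R_0)\le\mathrm{Tr}(\Pi\hat R_0)\le4M\sigma^2$. Thus $t_0\ge cM\sigma^2$ and $t_J\le\sigma^2/M$.

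Let $Y_1=R^{1/2}PZ_0/\sqrt{N_0}$ and $Y_2=R^{1/2}\Pi Z_0/\sqrt{N_0}$. Then $cPRP\preceq Y_1Y_1^*\preceq CPRP$, while $Y_2Y_2^*$ and $\Pi R\Pi$ are bounded by $Ct_0I$. We conclude from $\hat R_0\preceq2Y_1Y_1^*+2Y_2Y_2^*$ and $Y_1Y_1^*\preceq2\hat R_0+2Y_2Y_2^*$. □

A pair $(B,t)$ is called *admissible* if $\kappa^{-1}R_t\preceq B\preceq\kappa R_t$. For such a pair, write $\bar\Delta=B^{-1/2}\Delta B^{-1/2}$, and let $\Pi_B$ project onto the range of $B^{1/2}\Pi$. Decompose $B^{-1}=H_0+H_1$, where

$$H_0=B^{-1/2}\Pi_BB^{-1/2}=(\Pi B\Pi)^\sharp,\qquad H_1=B^{-1/2}(I-\Pi_B)B^{-1/2}.$$

The matrix $H_1$ has rank $K$. Let $P'$ project onto its range. Since $R_t\succeq\omega I$ and $\Pi R_t\Pi\preceq2\omega\Pi$, we have

$$c\,\Pi\preceq\omega H_0\preceq C\,\Pi,\qquad0\preceq\omega H_1\preceq CP'.\tag{12}$$

Finally, let $\Omega$ be the diagonal matrix with entries

$$\Omega_{ii}=\sum_{l=1}^M\frac1{M-|i-l|}\le2+\log\frac Mi+\log\frac M{M+1-i}.\tag{13}$$

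Its $K$ largest entries sum to at most $4L$.

**Lemma 2.** *Let $(B,t)$ be admissible, and let $(\Delta_i)$ be an orthonormal basis of $(\mathcal T,\langle\cdot,\cdot\rangle_B)$. Then*

$$d_B:=\sum_i\|\bar\Delta_i-\Pi_B\bar\Delta_i\Pi_B\|_F^2\le C\,\mathrm{Tr}\big((P+P')\Omega\big)\le CL.$$

*Proof.* Consider the following quadratic forms on $\mathcal T$, identified with symmetric operators through the Frobenius inner product:

$$Q_0(\Delta)=\|\Pi_B\bar\Delta\Pi_B\|_F^2,\qquad Q_1(\Delta)=\|\bar\Delta-\Pi_B\bar\Delta\Pi_B\|_F^2,$$

$$Q_2(\Delta)=C'\omega^{-2}\big(\|P\Delta\|_F^2+\|P'\Delta\|_F^2\big).$$

By (12), $Q_1(\Delta)\le2\,\mathrm{Tr}(H_1\Delta B^{-1}\Delta)\le Q_2(\Delta)$ for a large enough absolute $C'$. Also, $Q_0(\Delta)\ge c\,\omega^{-2}\|\Pi\Delta\Pi\|_F^2$. As $\|\Delta\|_F^2\le\|\Pi\Delta\Pi\|_F^2+2\|P\Delta\|_F^2$, we get $Q_0+Q_2\succeq c\,\omega^{-2}\mathrm{Id}$.

The form $Q_0+Q_1=\|\cdot\|_B^2$ may be arbitrarily ill conditioned. However, $d_B$ is monotone in $Q_1$:

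$$\begin{aligned}d_B&=\mathrm{tr}\,Q_1(Q_0+Q_1)^{-1}=\dim\mathcal T-\mathrm{tr}\,Q_0(Q_0+Q_1)^{-1}\\&\le\dim\mathcal T-\mathrm{tr}\,Q_0(Q_0+Q_2)^{-1}=\mathrm{tr}\,Q_2(Q_0+Q_2)^{-1}\le C\omega^2\,\mathrm{tr}\,Q_2 .\end{aligned}$$

Let $E_m$ have entries $(M-|m|)^{-1/2}$ on the $m$-th diagonal and zeros elsewhere. The matrices $E_0$, $(E_m+E_m^*)/\sqrt2$ and $i(E_m-E_m^*)/\sqrt2$, for $1\le m<M$, form a Frobenius orthonormal basis of $\mathcal T$. Their squares sum to $\sum_{|m|<M}E_mE_m^*=\Omega$. Therefore $\omega^2\,\mathrm{tr}\,Q_2=C'\,\mathrm{Tr}((P+P')\Omega)\le8C'L$. □

The noise block will be controlled through positivity. Let $\mathcal K_t$ be the set of matrices $\Delta=T_1-T_2+sI$, with $T_1,T_2\in\mathcal T_+$, such that

$$\|\Delta\|_{R_t}\le1,\quad\mathrm{Tr}(\Pi T_i)\le\omega\sqrt K,\quad\|\Pi T_i\Pi\|_F\le\omega,\quad|s|\le\omega/\sqrt M.$$

This set is convex and symmetric. Its gauge $|\cdot|_t$ is a norm on $\mathcal T$, with

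$$\|\Delta\|_{R_t}\le|\Delta|_t,\qquad|\Delta|_{t/2}\le2|\Delta|_t.\tag{14}$$

**Lemma 3.** *Let $(B,t)$ be admissible. Let $G$ be a random Hermitian matrix such that $\|\mathrm{Tr}(GF)\|_{L^p}\le C\sqrt p\,\|F\|_F$ for all Hermitian $F$ and $2\le p\le2\log(eM/K)$. Then*

$$\mathbb E\sup_{\Delta\in\mathcal K_t}|\mathrm{Tr}(G\bar\Delta)|\le C\sqrt L.$$

*Proof.* Put $W=\Pi_BB^{-1/2}$, so that $W^*W=H_0$ and $W=W\Pi$. Then

$$\bar\Delta=(\bar\Delta-\Pi_B\bar\Delta\Pi_B)+sWW^*+WT_1W^*-WT_2W^*.\tag{15}$$

Expand $\Delta$ in the basis of Lemma 2. By Cauchy–Schwarz, the first term contributes at most $C\sqrt{d_B}$. The second contributes at most $C$, because $\|WW^*\|_F\le C\sqrt M/\omega$.

For the other two, consider the curve $u(\theta)=Wa(\theta)/\|Wa(\theta)\|$. It is defined except at $K$ points at most, since $\dim\ker W=K$. For almost every $v$, the trigonometric polynomial $\mathrm{Re}(v^*Wa(\theta))$ has fewer than $2M$ zeros. By (F2), the curve has length at most $2\pi M$. Cut it into at most $8M$ arcs $\mathcal I$ of length at most one, and set $g_{\mathcal I}=\sup_{u\in\mathcal I}|u^*Gu|$. Integrating the derivative of $u^*Gu$ along an arc, Minkowski's inequality gives $\|g_{\mathcal I}\|_{L^p}\le C\sqrt p$.

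By (F1), $WT_1W^*=\int uu^*\,dm$ for a positive measure $m$. Let $m_{\mathcal I}$ be the mass of an arc. Two points of one arc satisfy $|u^*u'|\ge1/2$. Hence, by (12),

$$\sum m_{\mathcal I}=\mathrm{Tr}(H_0T_1)\le C\sqrt K,\qquad\frac14\sum m_{\mathcal I}^2\le\iint|u^*u'|^2dm\,dm=\|WT_1W^*\|_F^2\le C.$$

Let $g_{(1)}\ge g_{(2)}\ge\dots$ be the ordered $g_{\mathcal I}$. Use the second bound on the first $K$ arcs and the first bound on the others. This gives

$$|\mathrm{Tr}(GWT_1W^*)|\le C\Big(\sum_{i\le K}g_{(i)}^2\Big)^{1/2}\le C\sqrt K\Big(\frac1K\sum_{\mathcal I}g_{\mathcal I}^p\Big)^{1/p}.$$

The right side does not depend on $T_1$. For $p=2\log(eM/K)$, its mean is at most $C\sqrt{Kp}\,(8M/K)^{1/p}\le C\sqrt L$. The same bound applies to $T_2$. □

**Lemma 4.** *Let $(B,t)$ be deterministic and admissible, let $n\ge10L$, and set $G=B^{-1/2}(\hat R-R)B^{-1/2}$. With probability at least $1-3e^{-10L}$, for all $\Delta,\Delta'\in\mathcal K_t$ and all matrices $Y$,*

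$$|\mathrm{Tr}(G\bar\Delta)|+|\mathrm{Tr}(G(\bar\Delta\bar\Delta'+\bar\Delta'\bar\Delta))|\le C\sqrt{L/n},\qquad|\mathrm{Tr}(G\bar\Delta Y\bar\Delta')|\le C\|Y\|_2 .$$

*Proof.* Write $G=\Lambda(ZZ^*/n-I)\Lambda^*$, where $\Lambda=B^{-1/2}R^{1/2}$ satisfies $\|\Lambda\|_2^2\le\kappa$. Lemma 3, applied to a standard Gaussian Hermitian matrix, shows that $\mathcal D=\{\bar\Delta:\Delta\in\mathcal K_t\}$ has Gaussian width at most $C\sqrt L$. By (F4), outside an event of probability $2e^{-10L}$,

$$\sup_{\mathcal D}|\mathrm{Tr}(GD^2)|\le C\sqrt{L/n},\qquad g(Z):=\sup_{\mathcal D}\|D\Lambda Z\|_F\le C\sqrt n.$$

The first bound controls the symmetrized product by polarization. The second gives the claim involving $Y$ by Cauchy–Schwarz.

It remains to bound $f(Z)=\sup_{\mathcal D}|\mathrm{Tr}(GD)|$. By Bernstein's inequality, $\sqrt n\,G$ satisfies the moment condition of Lemma 3 for all $2\le p\le n$. Thus $\mathbb Ef\le C\sqrt{L/n}$. Moreover, $|\nabla f|\le Cg/n$ and $|\nabla g|\le C$, and (F4) gives $\mathbb Eg\le C\sqrt n$. Apply (F3) with $p=10L$, first to $g$ and then to $f$. We obtain $\|f\|_{L^p}\le C\sqrt{L/n}$, and Markov's inequality concludes. □

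The last lemma is deterministic.

**Lemma 5.** *There are absolute constants $c_*,C_*$ with the following property. Let $(B,t)$ be admissible and $r=\sqrt K\tau\ge\sqrt{K/N}$. If*

$$|\langle\hat R-R,\Delta\rangle_B|\le c_*r\,|\Delta|_t\quad\text{for all }\Delta\in\mathcal T,\tag{16}$$

*then $|\Phi_\tau(B)-R|_t\le C_*r$.*

*Proof.* Let $(T',s')$ solve (3), and set

$$s=s'-\sigma^2,\quad\Delta=T'-T+sI,\quad x=\|\Delta\|_{R_t},\quad y=\frac{\mathrm{Tr}(\Pi T')}{\omega\sqrt K}\ge0 .$$

We have $\|\Pi\Delta\Pi\|_F\le2\omega x$ and $(M-K)s=\mathrm{Tr}(\Pi\Delta)-\mathrm{Tr}(\Pi T')+\mathrm{Tr}(\Pi T)$. With (11) and $K\le M/2$, this gives

$$s\le\frac{C\omega}{\sqrt M}(x+r),\qquad|s|\le\frac{C\omega}{\sqrt M}(x+y+r).\tag{17}$$

Since $\Pi T'\Pi=\Pi(\Delta+T-sI)\Pi$, we also have $\|\Pi T'\Pi\|_F\le C\omega(x+y+r)$. Therefore

$$|\Delta|_t\le C(x+y+r).\tag{18}$$

The first order optimality condition for (3), tested against $(T,\sigma^2)$, reads

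$$\|\Delta\|_B^2+\tau\big[\mathrm{Tr}(H_0T')-\mathrm{Tr}(H_0T)+\mathrm{Tr}(H_1\Delta)-s\,\mathrm{Tr}H_1\big]\le\langle\hat R-R,\Delta\rangle_B.\tag{19}$$

By (11), (12) and (17), the four terms in the bracket satisfy

$$\mathrm{Tr}(H_0T')\ge c\sqrt Ky,\qquad\mathrm{Tr}(H_0T)\le C\sqrt Kr,$$

$$|\mathrm{Tr}(H_1\Delta)|\le\sqrt K\|\Delta\|_B,\qquad s\,\mathrm{Tr}H_1\le C\sqrt K(x+r).$$

Using (16) and (18), we obtain $x^2+ry\le Cr(x+r)+Cc_*r(x+y+r)$. For $c_*$ small, the term in $y$ on the right is absorbed. Hence $x+y\le Cr$, and (18) concludes. □

### B. The proof

Let $K\le M/2$ and $r=\sqrt K\tau$. Condition on the first $N_0$ snapshots, in the event of Lemma 1. The $t_j$ and $B_0=\hat R_0+t_0I$ are then deterministic. Apply Lemma 4 to $(B_0,t_0)$ and to the pairs $(R_{t_j},t_j)$, $1\le j\le J$. Since $L\ge\log(eM)$, the total failure probability is at most

$$Ce^{-cN_0}+3(J+1)e^{-10L}\le e^{-L}$$

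for $C_1$ large. We prove by induction that

$$|X_j-R|_{t_j}\le C_*r.\tag{20}$$

For $j=0$, Lemma 4 gives (16), because $\sqrt{L/n}\le r\sqrt{2/C_1}$. Lemma 5 then gives (20).

For $j\ge1$, put $t=t_j$ and $\Delta'=X_{j-1}-R$. The weight is $B=R_t+\Delta'$. By (14), $|\Delta'|_t\le2C_*r\le1/2$ when $c_1$ is small, so $(B,t)$ is admissible.

This weight depends on $\hat R$, and we expand it around $R_t$. For $\Delta\in\mathcal T$, let $D,D',G$ be the matrices $\Delta,\Delta',\hat R-R$ whitened by $R_t$, and let $S=(I+D')^{-1}$. Then $\langle\hat R-R,\Delta\rangle_B=\mathrm{Tr}(GSDS)$, and

$$SDS=D-(D'D+DD')+D'(SD')D+D(SD')D'+D'(SDS)D'.$$

Here $\|SD'\|_2\le Cr$ and $\|SDS\|_2\le4|\Delta|_t$. Lemma 4 therefore yields

$$\big|\langle\hat R-R,\Delta\rangle_B-\mathrm{Tr}(GD)\big|\le Cr^2|\Delta|_t,\qquad|\mathrm{Tr}(GD)|\le C\sqrt{L/n}\,|\Delta|_t.\tag{21}$$

For $C_1$ large and $c_1$ small, (16) follows, and Lemma 5 proves (20). Finally, $t_J\le\sigma^2$ gives $\|\tilde R-R\|_R\le2C_*r$.

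If $K>M/2$, then $M/2\le L\le M$ and $N_0\ge CM$. Hence $R/2\preceq\hat R_0\preceq2R$ with probability at least $1-2e^{-cN_0}$. The error of the projection, in the norm $\|\cdot\|_{\hat R_0}$, is the supremum of $\langle\hat R-R,\Delta\rangle_{\hat R_0}$ over the unit sphere of a space of dimension $2M-1$. Bernstein's inequality on a $1/2$-net with at most $5^{2M}$ points bounds it by $C\sqrt{M/n}$, outside an event of probability $e^{-2M}$. □

## APPENDIX B
## PROOF OF THEOREMS 2 AND 3

### A. Proof of Theorem 2

We use Fano's inequality in the form of [23, Th. 2.5]. Suppose that $m+1\ge3$ hypotheses are pairwise $2d$ apart, and that their divergences from the first one are at most $\alpha\log m$, for a small absolute $\alpha$. Then every estimator errs by at least $d$, with probability at least $1/2$, under one of them. Below, $\sigma^2=1$. All hypotheses lie within a factor 2 of the first one in Loewner order, so the first can be used to whiten every loss.

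*Proof of (6).* Let $K'=\lceil K/8\rceil$. There are $m\ge2$ subsets $\mathcal S$ of $\{1,\dots,M\}$, of size $K'$, with $\log m\ge cL$ and pairwise symmetric differences at least $K'/2$. Indeed, one takes singletons if $K'=1$, and uses [24, Lemma 4.10] otherwise. Consider the hypotheses $I$ and

$$R_{\mathcal S}=I+\gamma\sum_{j\in\mathcal S}a(2\pi j/M)a(2\pi j/M)^*,\qquad K'\gamma^2=c'\min\{1,L/N\}.$$

These steering vectors are orthonormal. The squared Frobenius distances are thus at least $K'\gamma^2/2$, and the divergences for $N$ snapshots are at most $c'L$. Taking $c'$ small proves (6).

*Proof of (7).* The same family with $K=1$ gives the term $\log M$. It remains to obtain the term $K$, and we may assume $K\ge8$.

Set $u_k=\Pi a'(\theta_k)/h_k$. Let the DoA tend to zero while remaining distinct. By divided differences, the ranges of $A$ and $[A,a'(\theta_k)]$ converge to the spans of the derivatives of $a$ at zero of orders less than $K$ and at most $K$, respectively. The lines spanned by the $u_k$ thus have a common limit. Fix the DoA so that $|u_1^*u_k|\ge1/2$ for all $k$.

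Let $R=\gamma AA^*+I$ and $\eta^2=c'/\max(N,K)$. For $\varepsilon\in\{-1,1\}^K$, define $R_\varepsilon$ by moving $\theta_k$ to $\theta_k+\varepsilon_k\eta/(h_k\sqrt\gamma)$. As $\gamma\to\infty$, we have $R^{-1/2}\to\Pi$ and $\sqrt\gamma R^{-1/2}A\to A(A^*A)^{-1/2}$. The columns $q_k$ of this last matrix are orthonormal, and orthogonal to every $u_l$. Consequently,

$$R^{-1/2}(R_\varepsilon-R)R^{-1/2}\to D_\varepsilon=\eta\sum_k\varepsilon_k(u_kq_k^*+q_ku_k^*)+\eta^2\sum_ku_ku_k^* .$$

We have $\|D_\varepsilon\|_F\le3\eta\sqrt K$. By (9), the divergences are at most $10c'K$ for large $\gamma$. Multiplying on the left by $u_1^*$ gives

$$\|D_\varepsilon\|_2\ge\eta\sqrt K/2,\qquad\|D_\varepsilon-D_{\varepsilon'}\|_2\ge\eta\|\varepsilon-\varepsilon'\|/2.$$

By the Varshamov–Gilbert bound, there are at least $2^{K/8}$ sign vectors differing pairwise in at least $K/8$ places. Fano's inequality gives (7). □

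### B. Proof of Theorem 3

*Upper bound.* Take $P$ to be the projector onto the range of $A$, so that $\Pi T=0$. We first sharpen Lemma 2.

For each $m\ge1$, there is a polynomial $q$ of degree at most $m$ with $q(0)=1$, $q(1)=0$ and $|q|\le e^{2/m}$ on the unit circle [25]. Choose $m=\lfloor(M-1)/(2K)\rfloor$. For $j\le(M+1)/2$, place the coefficients of $\prod_kq(ze^{i\theta_k})$ in a vector $v$, starting at position $j$. Then $A^*v=0$, $v_j=1$ and $\|v\|^2\le e^{4K/m}$. Hence $\Pi_{jj}\ge e^{-4K/m}$, and $P_{jj}\le CK^2/M$. The other indices follow by reversal.

Since $\mathrm{Tr}P=K$, we get

$$\sum_jP_{jj}\log\frac Mj\le2K\log K+\frac{CK^2}M\sum_{j\le M/K^2}\log\frac M{K^2j}\le2K\log K+C.$$

For the weight $R_t$, we have $P'=P$. Lemma 2 and (13) then give $d_{R_t}\le CK\log(2K)=o(K\log M)$.

Now let $t=t_J$, $B=\tilde R+tI$ and $r=\sqrt K\tau'\to0$. Use the notation of Lemma 5 for $\Delta=\check R-R$. Relations (17)–(19) remain valid, since they do not use (16). By (20), $B$ and $R_t$ agree with $R$ up to factors $1+o(1)$, and (21) holds for $B$. As $K=o(M)$, the left side of (19) is at least

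$$(1-o(1))(x^2+ry)-(1+o(1))rx-o(r)(x+y+r).$$

For the right side, use (21), and decompose $D$ as in (15) with the weight $R_t$. This gives the upper bound

$$\sqrt K\,y\,\sup_\theta u(\theta)^*Gu(\theta)+O_{\mathbb P}\Big(\sqrt{\frac{d_{R_t}+1}n}+r^2\Big)(x+y+r),$$

whose second term is $o_{\mathbb P}(r)(x+y+r)$.

For fixed $\theta$, $u^*Gu$ is $\sigma^2/\omega\le1$ times a centered mean of $n$ standard exponential variables. It exceeds $z>0$ with probability at most $e^{-n(z-\log(1+z))}$. Cut the curve into $O(M\log M)$ arcs of length at most $1/\log M$, and apply this bound at one point of each. The oscillation on an arc has $L^p$ norm at most $C\sqrt{p/n}/\log M$. With $p=\log M$, the largest oscillation is $o_{\mathbb P}(\tau')$. Thus, with probability tending to one,

$$\sup_\theta u^*Gu\le\sqrt{(2+\epsilon/2)\log(M)/N}=\beta\tau',$$

where $\beta<1$ is fixed. The terms in $y$ are therefore absorbed, leaving $x^2\le(1+o_{\mathbb P}(1))rx+o_{\mathbb P}(r^2)$. Hence $x\le(1+o_{\mathbb P}(1))r$. All these estimates are uniform in $R$.

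*Lower bound.* Take $K$ disjoint blocks of $\lfloor M/K\rfloor=M^{1-o(1)}$ directions $2\pi j/M$. In each block, independently, place one source uniformly at random. Let $\sigma^2=1$, and give each source the power $\gamma$, where $\gamma^2=(2-\epsilon/2)\log(M)/N\to0$. The Fourier coordinates are independent, and the posterior probability of a position increases with its empirical power.

The empirical power at the true position is $1+\gamma+O_{\mathbb P}(N^{-1/2})$. By Cramér's moderate deviation theorem, each other position exceeds $1+\sqrt{(2-\epsilon/4)\log(M)/N}$ with probability $M^{-1+\epsilon/8+o(1)}$. The rank of the true position in its block thus tends to infinity in probability. It follows that any data dependent list of bounded length contains it with probability $o(1)$.

For an estimator $X$, let $\xi$ collect the diagonal entries of $(X-I)/\gamma$ on one block, in the Fourier basis. Let $e$ be the indicator vector of the true position, and fix $\eta>0$. If $\|\xi-e\|^2<1-\eta$, then $\|\xi\|<2$ and the true coordinate exceeds $\eta/2$ in modulus. That coordinate is then among the $16/\eta^2$ largest, an event of probability $o(1)$.

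By Markov's inequality, with probability tending to one, only $o(K)$ blocks have such a small error. Hence $\|X-R\|_R^2\ge(1-\eta-o(1))K\gamma^2$. Take $\eta$ small. A probability tending to one under the prior also tends to one along some sequence of configurations. □

## APPENDIX C
## PROOF OF THEOREM 4

### A. Preliminary results

Identify a vector $v$ with the polynomial $v(z)=a(\theta)^*v$ in $z=e^{-i\theta}$, and put $z_k=e^{-i\theta_k}$. The range of $\Pi$ consists of the polynomials vanishing at every $z_k$.

If $v(\zeta)=0$ and $|\zeta|=1$, the coefficients of $v/(z-\zeta)$ are partial sums of those of $v$, up to phases. Cauchy–Schwarz gives

$$\|v/(z-\zeta)\|\le M\|v\|.\tag{22}$$

Let $g(\theta)=\|\Pi a(\theta)\|$, and let $b_k$ be the $k$-th column of $A(A^*A)^{-1}$.

**Lemma 6.** *For every $k$ and every $\theta\ne\theta_k$,*

$$h_k\|b_k\|\le M,\qquad h_k|b_k^*a(\theta)|\le g(\theta)\big(M+|z-z_k|^{-1}\big).$$

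*If $|\theta-\theta_k|\le\delta_k/(4K)$, then $g(\theta)\ge0.4\,h_k|\theta-\theta_k|$.*

*Proof.* Let $v=\Pi a'(\theta_k)/h_k$ and $w=v/(z-z_k)$. Then $\|w\|\le M$, $|w(z_k)|=h_k$, and $w(z_l)=0$ for $l\ne k$. Hence $Pw=w(z_k)b_k$, which proves the first bound. The second follows from $Pw=w-\Pi w$ and $|v(z)|\le g(\theta)$.

For the last claim, write $v=pf$ with $p(z)=\prod_l(z-z_l)$, and let $d=\theta-\theta_k$. The polynomial $p(z)f(ze^{id})$ belongs to the range of $\Pi$. Its norm equals that of $f(z)\prod_l(z-z_le^{id})$. Moving the zeros one at a time and using (22), this norm is at most $(1+M|d|)^K\le e^{1/4}$. Its modulus at $z=e^{-i\theta}$ is

$$h_k|z-z_k|\prod_{l\ne k}\frac{|z-z_l|}{|z_k-z_l|}\ge0.99\,h_k|d|\Big(1-\frac\pi{8K}\Big)^{K-1}\ge0.6\,h_k|d|.$$

Dividing by the norm proves the claim. □

### B. The proof

By (5), relation (8) holds with $\epsilon=C\sqrt{L/N}\le1/2$. The $M-K$ smallest eigenvalues of $\tilde R$ thus lie within $\epsilon\sigma^2$ of $\sigma^2$, and $\tilde\Pi R\tilde\Pi\preceq3\sigma^2I$. Apply $\tilde\Pi$ to the identity

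$$\gamma_ka(\theta_k)=(\tilde R-\sigma^2I)b_k-(\tilde R-R)b_k.$$

Since $b_k^*Rb_k=\gamma_k+\sigma^2\|b_k\|^2$, we obtain

$$\gamma_k\|\tilde\Pi a(\theta_k)\|\le3\epsilon\sigma\sqrt{\gamma_k+\sigma^2\|b_k\|^2}.$$

Equivalently, $\|\tilde\Pi a(\theta_k)\|\le e_kh_k$, where $e_k=3\epsilon\sqrt{2Nv_k}\le C\sqrt{Lv_k}$. This is the first claim.

For the second, choose $c$ so that $e_l\le\delta_l/(100K)$ for all $l$. From $P=\sum_la(\theta_l)b_l^*$ and Lemma 6,

$$\|\tilde\Pi P\|_2\le M\sum_le_l\le0.01,\qquad\|\tilde\Pi Pa(\theta)\|\le g(\theta)\sum_le_l\big(M+|z-z_l|^{-1}\big).$$

The projectors $\Pi$ and $\tilde\Pi$ have equal rank, so the first bound gives $\|\tilde\Pi\Pi a(\theta)\|\ge0.99\,g(\theta)$.

Suppose that $10e_k\le|\theta-\theta_k|\le\delta_k/(4K)$. Then $|z-z_k|\ge9.9e_k$, and $|z-z_l|\ge\delta_l/3$ for $l\ne k$. The sum in the second bound is thus at most $0.15$. By Lemma 6,

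$$\|\tilde\Pi a(\theta)\|\ge0.8\,g(\theta)\ge3.2\,e_kh_k>\|\tilde\Pi a(\theta_k)\|.$$

Every minimizer therefore lies within $10e_k<\delta_k/(4K)$ of $\theta_k$, which proves (10). □
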